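# Limits of Lateral Error Attenuation for Vehicle Platoons That Learn from Predecessor Trails Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learn-from-predecessor (LFP) control cancels a common road perturbation by relaying a learned steering term along a platoon. Its error floor is proportional to the size $\Delta$ of the vehicle-specific residuals, whatever the size $W\ge\Delta$ of the common part. This paper determines how much of this attenuation survives when the learned term is not relayed. Each follower knows the desired path, uses fixed feedback, and forms its learned term from the trails of its $m$ nearest predecessors. That term lies in a finite-dimensional space that contains the common perturbations and has $\rho$ times their dimension. Perturbations are measured by the lateral errors they cause without learning. Over all nonlinear strategies with robust string stability gain at most $\gamma$, the smallest worst-case floor is, up to factors depending only on $m$,
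$$
\max\{W\gamma^{-m},\;W^{\theta}\Delta^{1-\theta}\},\qquad \theta=\Big(m\rho+\frac1{m+1}\Big)^{-1}.
$$
For $m=\rho=1$ and unconstrained gain, the floor is of order $W^{2/3}\Delta^{1/3}$, while linear strategies cannot go below $W/2$. The general construction reads whole trails in advance. For one predecessor and amplitude-bounded perturbations, we also give an explicit law that needs no preview.

## I. Introduction

Vehicles in a platoon cross the same banked and uneven road, so much of the perturbation that moves one vehicle off its path will also act on the next. Li, Darbha, and Zhou [1] exploit this repetition. In their LFP strategy, each vehicle corrects its predecessor's learned steering term using the predecessor's lateral error. The common perturbation then disappears from the downstream error floor.

The two ingredients of this update are not equally accessible. A follower that knows the desired path can obtain the lateral error from the predecessor's traveled path, or *trail*. The learned term is internal to the predecessor's controller and must be sent by vehicle-to-vehicle (V2V) communication. This raises the question of whether trails alone are enough.

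The difficulty is that a vehicle that cancels the perturbation perfectly leaves a trail that says nothing about it. Information reaches the next vehicle only through the error that is meant to be small. This paper quantifies that conflict.

### A. Related Work and Motivation

The arc-length framework for lateral string stability was introduced in [2]. That work showed that a feedback-feedforward law based on onboard sensing cannot guarantee attenuation, whereas LFP can. Error accumulation under linear predecessor-only trail following was established in [3]. In both negative results the controller has a prescribed linear form and the followers lack the desired path. The analysis in [1] allows heterogeneous vehicles and perturbations. It shows that desired-path tracking (DT) gives bounded errors without attenuation, and it derives upper envelopes for LFP. It does not determine what lies between these two information modes.

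Signaling through control actions goes back to Witsenhausen [4]. Mitter and Sahai [5] showed that quantization can outperform linear control by an unbounded factor. Constant-factor optimality results for two controllers appear in [6], [7], and our view of a signal as a stack of digits is borrowed from that literature. Cuff and Zhao [8] gave an entropy condition for noise-free coordination through actions, to which our entropy bound is related in spirit. Drakopoulos, Ozdaglar, and Tsitsiklis [9] studied a binary hypothesis test in which agents see a finite window of earlier decisions, which must be both correct and informative.

The present problem involves arbitrarily many vehicles, and each trail receives a fresh copy of the unknown perturbation. A follower can therefore leave part of the perturbation uncanceled and let the road reveal that part to its successor. This feature produces the term $1/(m+1)$ in the exponent.

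### B. Proposed Framework and Contributions

We keep the error dynamics and feedback of [1] and allow the learned term to be any Borel function of $m$ predecessor trails. The contributions are as follows.

1. A robust gain $\gamma$ forces a floor of at least $W/\gamma^m$. At the gain $2$ attained by LFP, the floor is at least $W/(m+1)$.
2. For finite-dimensional learned terms, every strategy has a floor of at least $W^\theta\Delta^{1-\theta}/10$. This holds even for the expected error under independent uniform residuals.
3. A strategy with advance access to the $m$ trails attains both bounds simultaneously. The constants depend only on $m$, and not on the dimensions, the norm, or the feedback gains.
4. For one predecessor and amplitude bounds $W$ and $\Delta$, an explicit pointwise law divides the worst-case DT peak error by an integer $q$ whenever $W+\Delta>2q^2(q+1)\Delta$. A variant that loses a factor of six is robustly $\mathcal L_2$ lateral string stable in the sense of [1].

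### C. Organization of the Paper

Section II formulates the trail information mode. Section III proves the lower bounds, and Section IV constructs the matching strategies. Section V gives a worked example, and Section VI concludes.

## II. Platoon Control Formulation under the Trail Information Mode

### A. Error dynamics and trails

Let $e_i(l)$ be the lateral error of vehicle $i\ge1$ at desired-path arc length $l$. After the feedback linearization of [1], a vehicle that tracks the desired path satisfies
$$
e_i''+k_2e_i'+k_1e_i=v_i+w_i,\qquad v_1=0. \tag{1}
$$
Here $k_1,k_2>0$ are common gains, $v_i$ is the learned term, and $w_i$ is the local perturbation. As in [1], $w_i$ is treated as an external input and is what remains after any vehicle-level compensation.

We represent the trail of vehicle $i$ by
$$
y_i:=e_i''+k_2e_i'+k_1e_i=v_i+w_i. \tag{2}
$$
Under zero initial conditions, $e_i=Ty_i$, where $T$ has transfer function $1/(s^2+k_2s+k_1)$. Observing $e_i$ is then equivalent to observing $y_i$. All attenuation statements about $e_i$ assume zero initial conditions.

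Robust $\mathcal L_2$ lateral string stability [1] requires a bound on $\max_i\|e_i\|_{\mathcal L_2}$ by a sum of class-$\mathcal K_\infty$ functions of the largest initial error state and of $\max_i\|w_i\|_{\mathcal L_2}$, uniformly in platoon length. Since (1) is exponentially stable, it suffices that
$$
\|v_i\|_{\mathcal L_2}\le c_0\max_{j<i}\|w_j\|_{\mathcal L_2} \tag{3}
$$
for all perturbations, with $c_0$ independent of $i$.

### B. Perturbations and learning strategies

Let the perturbation profiles belong to a real normed space $(\mathcal X,\|\cdot\|)$. The norm is arbitrary. The main choices are
$$
\mathcal X\subseteq\mathcal L_2,\qquad \|x\|=\|Tx\|_{\mathcal L_2}\quad\text{or}\quad\|x\|=\|Tx\|_{\mathcal L_\infty}. \tag{4}
$$
With either choice, $\|y_i\|$ is exactly the lateral error norm of vehicle $i$, and $\|w_i\|$ is the error norm it would have under DT, where $v_i=0$.

Learned terms are represented by finitely many basis functions, which span $\mathcal V\subseteq\mathcal X$. Common perturbations lie in a nonzero subspace $\mathcal C\subseteq\mathcal V$. Write
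$$
n=\dim\mathcal C,\qquad d=\dim\mathcal V,\qquad \rho=d/n,\qquad \frac1\theta=m\rho+\frac1{m+1}.
$$
The closed balls of radius $r$ about zero in these spaces are $B_{\mathcal C}(r)$ and $B_{\mathcal V}(r)$. Given $0<\Delta\le W$, a perturbation sequence is *admissible* if
$$
w_i=w_c+\tilde w_i,\qquad w_c\in B_{\mathcal C}(W),\qquad \tilde w_i\in\mathcal X,\quad\|\tilde w_i\|\le\Delta .
$$
Any part of the common perturbation that the basis does not resolve is counted in the residuals $\tilde w_i$.

**Definition 1 (Trail strategy, floor, and gain).** For $m\ge1$, an *$m$-trail strategy* is a sequence of Borel maps
$$
v_i=f_i\big(y_{\max\{1,i-m\}},\ldots,y_{i-1}\big)\in\mathcal V,\qquad i\ge2 .
$$
Let $E_i$ be the supremum of $\|y_i\|$ over admissible perturbations. The *floor* of the strategy is $\limsup_i E_i$. The strategy has *gain at most* $\gamma$ if
$$
\|y_i\|\le\gamma\max_{j\le i}\|w_j\|
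$$
for every $i$ and every perturbation sequence in $\mathcal X$, admissible or not. The value $\gamma=\infty$ imposes no constraint.

The maps may depend on $i$, $W$, and $\Delta$, and they may use exact measurements of the entire trails. Unlimited preview strengthens the lower bounds. It is physically available when the profiles are supported on a segment shorter than the intervehicle gap. As in [1], a vehicle's own measurements enter its feedback but not its learned term.

### C. The V2V benchmark

With the explicit gains of [1], LFP reads $v_i=v_{i-1}-\alpha y_{i-1}$. For $\alpha=1$ this gives $y_i=w_i-w_{i-1}$, with floor $2\Delta$ and gain $2$.

Restricting the learned term to $\mathcal V$ changes little. Let $v_i$ be a point of $\mathcal V$ nearest to $v_{i-1}-y_{i-1}=-w_{i-1}$. Then $\|v_i+w_{i-1}\|$ is always at most $\|w_{i-1}\|$, and it is at most $\Delta$ for admissible perturbations. The floor is thus at most $3\Delta$ and the gain at most $3$. The limits below therefore come from not knowing $v_{i-1}$.

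Throughout, ties between nearest points are broken lexicographically in a fixed basis, which keeps the maps Borel.

## III. Limitations of Trail-Based Learning

### A. Linear strategies

We first show that a linear use of one trail can at best halve the common error, however small the residuals are.

**Proposition 1 (Limitation of linear learning).** *Let $m=1$ and $\mathcal C=\mathcal V$. If every $f_i$ is linear, the floor is at least $W/2$.*

*Proof.* Suppose that $E_i\le\beta W$ for all $i\ge i_0$, where $0<\beta<1/2$. With zero residuals, $y_i=S_iw_c$ for linear maps $S_i:\mathcal V\to\mathcal V$. These satisfy $S_i=I+f_iS_{i-1}$, and $\|S_i\|\le\beta$ for $i\ge i_0$. For $i>i_0$ and $x\in\mathcal V$,
$$
\|f_iS_{i-1}x\|\ge(1-\beta)\|x\|\ge\frac{1-\beta}{\beta}\|S_{i-1}x\| .
$$
The first inequality makes $S_{i-1}$ injective and hence onto. So $f_i$ expands every vector of $\mathcal V$ by at least $(1-\beta)/\beta>1$. Taking $w_c=0$ and a single nonzero residual $\tilde w_{i_0}\in B_{\mathcal V}(\Delta)$ gives $\|y_i\|\to\infty$, a contradiction. ∎

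### B. The limit imposed by the robust gain

A small trail that asks for a large correction can also be produced by small perturbations, in which case the correction is harmful. The next theorem makes this precise.

**Theorem 1 (Attenuation requires gain).** *For an $m$-trail strategy with gain at most $\gamma\in[1,\infty)$ and every $i\ge m+1$,*
$$
\max_{i-m\le j\le i}E_j\ \ge\ \frac{W}{1+(\gamma-1)+\cdots+(\gamma-1)^m}\ \ge\ \frac W{\gamma^m}.
$$

*Proof.* The term $v_j$ does not depend on $w_j$. Choose $w_j$ in the direction of $v_j$ with norm $\max_{p<j}\|w_p\|$. The gain bound then shows that, for every perturbation sequence,
$$
\|v_j\|\le(\gamma-1)\max_{p<j}\|w_p\|. \tag{5}
$$

Let $\varepsilon=\max_{i-m\le j\le i}E_j$. Run the platoon with $\|w_c\|=W$ and zero residuals. The trails $y_{i-m},\ldots,y_i$ have norm at most $\varepsilon$, so $\|v_i\|\ge W-\varepsilon$.

Define a second run, marked by a star, by $w_j^*=0$ for $j<i-m$ and, recursively,
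$$
w_j^*=y_j-v_j^*,\qquad i-m\le j<i .
$$
Vehicle $i$ sees the same trails in both runs, so $v_i^*=v_i$.

Let $\sigma_0=0$ and $\sigma_{k+1}=1+(\gamma-1)\sigma_k$, a nondecreasing sequence. By (5) and induction, the first $k$ of the perturbations $w^*_{i-m},\ldots,w^*_{i-1}$ have norm at most $\varepsilon\sigma_k$. Applying (5) once more gives
$$
W-\varepsilon\le\|v_i^*\|\le(\gamma-1)\varepsilon\sigma_m .
$$
Thus $W\le\varepsilon\sigma_{m+1}$, which is the first inequality. The second follows from the binomial theorem. ∎

This proof does not use the finite dimension of $\mathcal V$.

### C. The limit imposed by the residuals

The residuals limit how much a small trail can convey, even when the gain is unconstrained and the residuals are random.

**Theorem 2 (Lower bound for all trail strategies).** *Let $w_c$ be uniform on $B_{\mathcal C}(W)$ and each $\tilde w_i$ uniform on $B_{\mathcal V}(\Delta)$, all independent. For every $m$-trail strategy and every $k\ge0$,*
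$$
\max_{k<i\le k+2m+1}\mathbb E\|y_i\|\ \ge\ \frac1{10}\,W^\theta\Delta^{1-\theta}.
$$
*In particular, the floor is at least $W^\theta\Delta^{1-\theta}/10$.*

*Proof.* Rescale the norm so that $\Delta=1$. Let $\varepsilon>0$ be the maximum on the left, which we may assume finite. Normalize Lebesgue measure on $\mathcal C$ and on $\mathcal V$ so that each unit ball has volume one, and let $h$ denote differential entropy.

In such a space of dimension $p$, we have $\int\exp(-\|x\|/s)\,dx=p!\,s^p$. Comparing a random vector $X$ with the corresponding density at $s=\mathbb E\|X\|/p$, and using $p!\le p^p$, gives
$$
h(X)\le\log(p!\,s^p)+p\le p\log(\mathrm e\,\mathbb E\|X\|). \tag{6}
$$

Introduce a blurred copy $z=w_c+\zeta$ of the common perturbation, where $\zeta$ is uniform on $B_{\mathcal C}(\varepsilon)$ and independent of everything else. Then
$$
h(z)\ge n\log W,\qquad h(w_c,z)=n\log(W\varepsilon). \tag{7}
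$$
Given $w_c$, $z$, and all earlier residuals, each $y_j$ is uniform on a unit ball of $\mathcal V$. Every collection of variables below therefore has a bounded joint density and a finite first moment, so its entropy is finite.

For $k+m+1\le i\le k+2m+1$, let $Y_i=(y_{i-m},\ldots,y_{i-1})$, so that $v_i=f_i(Y_i)$.

***A window of $m$ trails locates $w_c$ coarsely.*** The residual $\tilde w_i$ has mean zero and is independent of $v_i+w_c$. Jensen's inequality gives $\mathbb E\|v_i+w_c\|\le\varepsilon$. Let $\pi_i$ be the point of $\mathcal C$ nearest to $-v_i$, which is a function of $Y_i$. Then $\|w_c-\pi_i\|\le2\|w_c+v_i\|$, so $\mathbb E\|z-\pi_i\|\le3\varepsilon$. By (6),
$$
h(Y_i,z)\le h(Y_i)+h(z-\pi_i)\le md\log(\mathrm e\varepsilon)+n\log(3\mathrm e\varepsilon)=:\overline h . \tag{8}
$$

***One more trail locates $w_c$ finely.*** The pair $(Y_i,y_i)$ determines $y_i-v_i$, which is within distance $1$ of $w_c$. It thus confines $w_c$ to a ball of radius $2$ in $\mathcal C$, and $h(w_c\mid Y_i,y_i,z)\le n\log2$.

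Each trail has nonnegative conditional entropy given $w_c$, $z$, and any earlier trails, because further conditioning makes it uniform on a unit ball. Hence $h(w_c,z,Y_i,y_i)\ge h(w_c,z)$, and (7) gives
$$
h(Y_i,y_i,z)\ge n\log(W\varepsilon/2)=:\underline h . \tag{9}
$$

***Combining the two bounds.*** Subtracting (8) from (9) gives $h(y_i\mid Y_i,z)\ge\underline h-\overline h$. Apply (7), (8), and the chain rule to the last window:
$$
\begin{aligned}
\overline h-n\log W&\ge h(Y_{k+2m+1}\mid z)\\
&=\sum_{i=k+m+1}^{k+2m}h(y_i\mid y_{k+m+1},\ldots,y_{i-1},z)\\
&\ge\sum_{i=k+m+1}^{k+2m}h(y_i\mid Y_i,z)\ \ge\ m(\underline h-\overline h).
\end{aligned}
$$
The second inequality holds because each $Y_i$ contains the trails conditioned on in the preceding line. Dividing by $n(m+1)$ and collecting terms yields
$$
\frac1\theta\log(\mathrm e\varepsilon)\ge\log W-\log3-\frac m{m+1}\log(2\mathrm e).
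$$
Since $\theta\le2/3$ and $\theta m/(m+1)\le1/3$, we obtain $\varepsilon\ge(18\mathrm e^4)^{-1/3}W^\theta>W^\theta/10$. ∎

## IV. Trail-Based Strategies for Downstream Error Attenuation

### A. One predecessor: an explicit pointwise law

The exponent $2/3$ can be understood by writing the common perturbation with a coarse, a middle, and a fine digit. A trail has room for only the lower two. Every vehicle cancels the coarse digit and one lower digit, and it writes the coarse digit into the position it has cleared. The road fills the remaining position. The next vehicle does the same with the two lower positions exchanged.

In this subsection, $v_i(l)$ depends only on $y_{i-1}(l)$, and no finite-dimensional space is involved. We assume
$$
|w_c(l)|\le W,\qquad|\tilde w_i(l)|\le\Delta\qquad\text{for all }l, \tag{10}
$$
and omit the argument $l$. For an integer $q\ge2$, set
$$
Z=W+\Delta,\qquad\delta=\frac{Z}{2q^2(q+1)},\qquad\eta=\frac Zq=2q(q+1)\delta .
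$$
Let $I_k=\{-(k-1),-(k-3),\ldots,k-1\}$. For $b\in I_{q+1}$ and $c\in I_q$, put $g(b,c)=c\eta+2q\delta b$. The law is as follows.

- Vehicle $2$ selects the pair $(b,c)$ that minimizes $|y_1-g(b,c)|$. An even vehicle $i\ge4$ selects the pair that minimizes $|y_{i-1}-2\delta(qb+c)|$. Either then applies
$$
v_i=-g(b,c)+2(q+1)\delta c. \tag{11}
$$
- An odd vehicle $i\ge3$ selects the $c$ that minimizes the magnitude of $\hat a=y_{i-1}-2(q+1)\delta c$, and applies
$$
v_i=-c\eta-\hat a+2\delta c. \tag{12}
$$

Let $\kappa$ be the $\mathcal L_1$ norm of the impulse response of $T$. The worst-case DT peak error under (10) is $\kappa Z$.

**Proposition 2 (Attenuation by a factor $q$).** *If (10) holds and $Z>2q^2(q+1)\Delta$, then (11)–(12) give $|y_i|<\eta$ and $\|e_i\|_{\mathcal L_\infty}\le\kappa Z/q$ for every $i\ge2$.*

*Proof.* The hypothesis says that $\Delta<\delta$. Both $(q+1)c+b$ and $qb+c$ map $I_{q+1}\times I_q$ bijectively onto $I_{q(q+1)}$. The points $g(b,c)=2q\delta((q+1)c+b)$ therefore approximate every point of $[-Z,Z]$ within $2q\delta$.

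Fix the pair selected by vehicle $2$, and put $a=w_c-g(b,c)$. Then $|a|<(2q+1)\delta$. If an even vehicle $i$ selects this pair, its trail is
$$
y_i=2(q+1)\delta c+(a+\tilde w_i),\qquad|a+\tilde w_i|<2(q+1)\delta .
$$
Hence $|y_i|<\eta$. The possible values of the first term are $4(q+1)\delta$ apart, so vehicle $i+1$ recovers $c$ and $\hat a=a+\tilde w_i$. Its trail is
$$
y_{i+1}=2\delta(qb+c)+(\tilde w_{i+1}-\tilde w_i).
$$
The last term has magnitude below $2\delta$. Thus $|y_{i+1}|<\eta$, and vehicle $i+2$ recovers the same pair $(b,c)$. The claim follows by induction. ∎

Perturbations that violate (10) can create a false code. The following modification prevents such a code from persisting where the perturbations are small.

Call a follower *idle* if $i\ge3$ and $y_{i-1}\notin J:=[4\eta,6\eta]$. Otherwise it makes the selections above, using $y_{i-1}-5\eta$ in place of $y_{i-1}$ when $i\ge3$. An even vehicle is also idle if its selection has $|g(b,c)|\le3\eta$. Idle vehicles apply $v_i=0$. The other followers are *active* and add $5\eta$ to (11) or (12).

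**Corollary 1 (Robust $\mathcal L_2$ lateral string stability).** *The modified law is robustly $\mathcal L_2$ lateral string stable. Under the hypotheses of Proposition 2, it gives $\|e_i\|_{\mathcal L_\infty}\le6\kappa Z/q$ for every $i\ge2$.*

*Proof.* Assume first the hypotheses of Proposition 2. If vehicle $2$ is idle, then $|w_i|<3\eta+2(q+1)\delta\le4\eta$ for all $i$, so all followers are idle. If it is active, every follower's trail is that of Proposition 2 shifted by $5\eta$, and lies in $J$. In both cases $|y_i|\le6\eta$.

Now let the perturbations be arbitrary. An active even vehicle has $|g|\le q\eta$ and $2(q+1)\delta|c|\le\eta$. An active odd vehicle has $|\hat a|+2\delta|c|\le4q\delta\le\eta$. Hence $|v_i|\le(q+6)\eta$ always.

Suppose that a follower $j$ has $y_j\in J$. There are three cases.

- If it is idle, then $|w_j|\ge4\eta$.
- If it is active and even, then $w_j=g(b,c)+(y_j-5\eta)-2(q+1)\delta c$, so $|w_j|>\eta$.
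- If it is active and odd, then $y_{j-1}\in J$, and the first two cases give $|w_{j-1}|>\eta$.

Vehicle $2$ can be active only if $|w_1|>\eta$, since otherwise $|g|\le\eta+2q\delta\le2\eta$. Every active vehicle $i$ therefore has $\max\{|w_{i-1}|,|w_{i-2}|\}>\eta$, where $w_0=0$. It follows that
$$
|v_i|\le(q+6)\big(|w_{i-1}|+|w_{i-2}|\big)
$$
at every location, which implies (3). ∎

### B. Several predecessors and general norms

We return to the setting of Definition 1. With $m$ visible trails, we use one coarse digit and $m+1$ lower digits. Each vehicle leaves one lower digit uncanceled and writes one of $m$ parts of the coarse digit.

An *$r$-net* of a ball is a maximal subset whose points are more than $r$ apart. Every point of the ball is within $r$ of the net. By volume comparison, an $r$-net $P$ of a ball of radius $R$ in dimension $p$ satisfies
$$
(R/r)^p\le|P|\le(1+2R/r)^p. \tag{13}
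$$

**Theorem 3 (Attainment of the exponent).** *There is an $m$-trail strategy with $E_i\le560\,W^\theta\Delta^{1-\theta}$ for every $i\ge2$.*

*Proof.* Rescale the norm so that $\Delta=1$, and put
$$
Q=W^{\theta/(m+1)}\ge1,\qquad r_j=12Q^j\quad(0\le j\le m+1),\qquad R=528W^\theta .
$$

***Digits.*** Let $P_{m+1}$ be an $r_{m+1}$-net of $B_{\mathcal C}(W)$. For $1\le j\le m$, let $P_j$ be an $r_j$-net of $B_{\mathcal C}(r_{j+1})$. Put $P_0=B_{\mathcal C}(2r_1)$.

Let $\hat w$ be the point of $B_{\mathcal C}(W)$ nearest to $y_1$, so that $\|\hat w-w_c\|\le2$. For $j=m+1,\ldots,1$ in turn, let $b_j$ be the point of $P_j$ nearest to $\hat w-\sum_{p>j}b_p$. After step $j$ the remainder has norm at most $r_j$. Define
$$
b_0=w_c-\sum_{j=1}^{m+1}b_j .
$$
Then $\|b_0\|\le r_1+2$, so $b_0\in P_0$. These digits are the same for the whole platoon.

***Codebooks.*** Lemma 1 in the Appendix supplies finite sets $X_j\subset B_{\mathcal V}(R+r_j/4)$, $0\le j\le m$, each with at least $(R/48)^d(9Q)^{-n}$ points. Any vector
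$$
y=b+x+\nu,\qquad b\in P_j,\quad x\in X_j,\quad\|\nu\|\le3, \tag{14}
$$
determines $x$, and it also determines $b$ when $j\ge1$.

Let $s_*=\min_j|X_j|$. Since $\theta\big(m\rho-\tfrac m{m+1}\big)=1-\theta$,
$$
s_*^{\,m/n}\ge(11W^\theta)^{m\rho}(9Q)^{-m}\ge\frac{11}9W^{1-\theta}\ge1+\frac{2W}{r_{m+1}} .
$$
By (13), $s_*^m\ge|P_{m+1}|$. We can therefore label the points of $P_{m+1}$ by distinct words in $\{1,\ldots,s_*\}^m$. Let $(s_0,\ldots,s_{m-1})$ be the label of $b_{m+1}$, and let $x_j(s)$ be the $s$th point of $X_j$.

***Strategy.*** For vehicle $i\ge2$, put $j=i\bmod(m+1)$ and $t=i\bmod m$. We show by induction that it can compute $b_{m+1}$ and, for each $p\in\{0,\ldots,m\}\setminus\{j\}$, a vector $\hat b_p\in\mathcal C$ such that
$$
\hat b_p=b_p\quad(p\ge1),\qquad\|\hat b_0-b_0\|\le2 .
$$
It then applies
$$
v_i=-b_{m+1}-\sum_{0\le p\le m,\ p\ne j}\hat b_p+x_j(s_t).
$$
The resulting trail is
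$$
y_i=b_j+x_j(s_t)+\nu_i, \tag{15}
$$
where $\|\nu_i\|\le3$, and $\nu_i=\tilde w_i$ when $j=0$.

Vehicles $2,\ldots,m+1$ see $y_1$. They compute $b_1,\ldots,b_{m+1}$ directly and use $\hat b_0=\hat w-\sum_{p\ge1}b_p$.

A later vehicle sees $m$ consecutive trails of the form (15). Their indices cover every residue modulo $m$, so (14) gives the whole label of $b_{m+1}$. They also cover every residue modulo $m+1$ except $j$. Residue $p\ge1$ gives $b_p$ exactly. Residue $0$ gives a vector within $1$ of $b_0$, whose nearest point in $\mathcal C$ serves as $\hat b_0$. This completes the induction. If decoding fails, which requires inadmissible perturbations, set $v_i=0$.

Finally, (15) gives $\|y_i\|\le(24+528+3+3)W^\theta<560W^\theta$. ∎

### C. Enforcing a prescribed gain

The proof of Theorem 1 imitates a valid window one trail at a time. To match that bound, we make each successive imitation require a larger perturbation.

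**Theorem 4 (Attainment with a prescribed gain).** *For every $\gamma\in[1,\infty)$ there is an $m$-trail strategy with gain at most $\gamma$ such that, for every $i\ge2$,*
$$
E_i\le4m\max\big\{(9m/\gamma)^mW,\ 560\,W^\theta\Delta^{1-\theta}\big\}.
$$

*Proof.* For $\gamma<9m$, DT suffices, since it has gain $1$ and $E_i\le2W$. Otherwise fix a unit vector $\phi\in\mathcal V$ and put
$$
\lambda=\frac\gamma{9m}\ge1,\qquad\varepsilon=\max\{W\lambda^{-m},\,560W^\theta\Delta^{1-\theta}\},\qquad L=(3m+1)\varepsilon .
$$

***Tags.*** Let $\tau_1$ be the largest $t\in\{1,\ldots,m\}$ with $\|y_1\|>\varepsilon\lambda^{t-1}$, or $0$ if there is none. Set $\tau_j=\tau_1$ for $j\le0$.

For $j\ge2$, set $\tau_j=t$ if $\|y_j-3t\varepsilon\phi\|\le\varepsilon$ for some $t\in\{1,\ldots,m\}$, and set $\tau_j=0$ otherwise. These balls are disjoint. A follower with a nonzero tag has $2\varepsilon\le\|y_j\|\le L$.

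***Strategy.*** Vehicle $i$ can compute $\tau_{i-m},\ldots,\tau_{i-1}$. Let $t=\tau_{i-1}$, and let $k\le m$ be the largest integer with $\tau_{i-k}=\cdots=\tau_{i-1}$.

- If $t=0$, it applies $v_i=0$.
- If $t\ge1$ and $k<m$, it applies $v_i=2L\lambda^k\phi$.
- If $t\ge1$ and $k=m$, it subtracts $3t\varepsilon\phi$ from each visible follower trail and evaluates the strategy of Theorem 3. It replaces the result $\bar v_i$ by zero if $\|\bar v_i\|>3\varepsilon\lambda^t$, and applies $v_i=\bar v_i+3t\varepsilon\phi$.

In the last case, $\|v_i\|\le3(m+1)\varepsilon\lambda^t\le2L\lambda^t$. Thus $\|v_i\|\le2L\lambda^k$ in every case.

***Error bound.*** Let the perturbations be admissible. If $\tau_1=0$, then $\|w_i\|\le\varepsilon+2\Delta<2\varepsilon$ for all $i$. All tags and learned terms vanish, and $\|y_i\|<2\varepsilon$.

If $\tau_1=t\ge1$, then $\|w_c\|\le\varepsilon\lambda^t+\Delta$. This follows from the maximality of $t$ when $t<m$, and from $W\le\varepsilon\lambda^m$ when $t=m$. The follower trails of Theorem 3 have norm at most $\varepsilon$, so its learned terms have norm at most $\varepsilon+\varepsilon\lambda^t+2\Delta\le3\varepsilon\lambda^t$ and are never replaced. By induction, each follower's trail is its trail under Theorem 3 plus $3t\varepsilon\phi$. It has tag $t$ and norm at most $L\le4m\varepsilon$.

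***Gain bound.*** Let the perturbations be arbitrary, suppose that $t=\tau_{i-1}\ge1$, and put $M=\max_{j<i}\|w_j\|$. Then $M>\varepsilon$, since otherwise all earlier tags and learned terms would vanish.

If $\tau_j=t$ for all $j<i$, then $k=m$, $M\ge\|y_1\|>\varepsilon\lambda^{t-1}$, and $\|v_i\|\le2L\lambda^t$.

Otherwise, the maximal run of tags equal to $t$ that ends at $i-1$ starts at some $p\ge2$, and $k=\min\{m,i-p\}$. We claim that $M\ge\varepsilon\lambda^{k-1}$. This is already known for $k=1$. For $k\ge2$, vehicle $j=p+k-1\le i-1$ saw a run of length exactly $k-1<m$, so it applied $2L\lambda^{k-1}\phi$. Its trail nevertheless has tag $t$. Hence
$$
\|w_j\|\ge2L\lambda^{k-1}-L\ge\varepsilon\lambda^{k-1}.
$$

In both situations, $\|v_i\|\le2(3m+1)\lambda M$. The gain is therefore at most $1+(6m+2)\lambda\le9m\lambda=\gamma$. ∎

Theorems 1–4 together determine the best floor.

**Corollary 2 (Optimal floor of trail-based learning).** *In the setting of Definition 1, let $F^*$ be the infimum of the floors of $m$-trail strategies with gain at most $\gamma\in[1,\infty]$. Then*
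$$
\max\Big\{\frac W{\gamma^m},\ \frac{W^\theta\Delta^{1-\theta}}{10}\Big\}\ \le\ F^*\ \le\ 4m\max\Big\{\frac{(9m)^mW}{\gamma^m},\ 560\,W^\theta\Delta^{1-\theta}\Big\}.
$$
*For $\gamma=\infty$, the factor $4m$ can be omitted.*

**Remark 1.** Each norm in (4) is bounded by a multiple of the $\mathcal L_2$ norm and is equivalent to it on $\mathcal V$. Hence (5) implies (3), and the strategies of Theorem 4 are robustly $\mathcal L_2$ lateral string stable for perturbations in $\mathcal X$.

**Remark 2.** The perturbation bounds may instead be stated in the $\mathcal L_2$ norm, as in [1]. Corollary 2 then concerns $\|y_i\|_{\mathcal L_2}$. Its upper bound transfers to $\|e_i\|_{\mathcal L_2}$ with the factor $\|T\|_{\mathcal H_\infty}$. The lower bounds use only perturbations in $\mathcal V$, so they transfer with the smallest singular value of $T$ on $\mathcal V$. The exponents are unchanged.

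**Remark 3.** By Theorem 2, a floor of at most $K\Delta$, with $K\ge1$, requires
$$
m\rho+\frac1{m+1}\ge\frac{\log(W/\Delta)}{\log(10K)} .
$$
Conversely, Theorem 3 gives a floor of at most $1120\Delta$ when $m\rho\ge\log_2(W/\Delta)$. With unconstrained gain, recovering the order of the LFP floor thus takes $m\rho$ of order $\log(W/\Delta)$. This also shows that some bound on $\dim\mathcal V$ is needed in Theorem 2.

## V. Numerical Illustration

Table I follows the law (11)–(12) at one road location, in normalized units. The parameters are $q=3$, $W=71.1$, and $\Delta=0.9$, so that $\delta=1$ and $\eta=24$. The common perturbation is $w_c=53.3$.

**Table I. The pointwise law at one location**

| $i$ | Read from $y_{i-1}$ | $v_i$ | $\tilde w_i$ | $y_i$ |
|---|---|---|---|---|
| 1 | none | $0$ | $0.9$ | $54.2$ |
| 2 | $c=2,\ b=1$ | $-38.0$ | $-0.9$ | $14.4$ |
| 3 | $c=2,\ \hat a=-1.6$ | $-42.4$ | $0.9$ | $11.8$ |
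| 4 | $c=2,\ b=1$ | $-38.0$ | $0.5$ | $15.8$ |
| 5 | $c=2,\ \hat a=-0.2$ | $-43.8$ | $-0.9$ | $8.6$ |

Vehicle $3$ does not learn $b$ from its predecessor, yet vehicle $4$ reads $b$ from its trail because the road has written it there. In this scalar problem the worst-case floor is $72$ for DT and at least $35.55$ for every linear one-trail strategy. It is at most $24$ for (11)–(12), and it is $1.8$ for LFP with the learned term relayed.

## VI. Conclusion

This paper determined, up to factors depending only on the number of visible trails, the attenuation available to finite-dimensional learning when the learned term of LFP is not communicated. Nonlinear strategies can attenuate a common perturbation by an arbitrarily large factor if the residuals are small enough and the gain is allowed to grow. For fixed $m$ and $\rho$, none has a floor independent of the size of that perturbation. For $\rho=1$ and $m=1,2,3$, the optimal exponents are $2/3$, $3/7$, and $4/13$.

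The general construction uses large codebooks and unoptimized constants, and its purpose is to show that the lower bounds have the right order. Learned terms that also use the vehicle's own real-time measurements are outside the model, and their optimal floor is not determined here.

## Appendix

### A. Construction of the Codebooks

We use the notation of the proof of Theorem 3. The argument is a greedy packing of Gilbert–Varshamov type at two scales, one above the uncanceled digit and one below it.

**Lemma 1.** *For each $0\le j\le m$ there is a finite set $X_j\subset B_{\mathcal V}(R+r_j/4)$ with $|X_j|\ge(R/48)^d(9Q)^{-n}$ such that (14) determines $x$, and also determines $b$ when $j\ge1$.*

*Proof.* Let $U$ be a $6$-net of $B_{\mathcal V}(r_j/4)$. By (13), $|U|\ge(r_j/24)^d$. Define the symmetric set
$$
K_j=B_{\mathcal C}(4r_{j+1})+B_{\mathcal V}(r_j).
$$
Let $O\subset B_{\mathcal V}(R)$ be maximal subject to $o-o'\notin K_j$ for distinct $o,o'\in O$. This set is finite, and the translates $o+K_j$ cover $B_{\mathcal V}(R)$.

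An $r_j$-net of $B_{\mathcal C}(4r_{j+1})$ has at most $(1+8Q)^n\le(9Q)^n$ points. The balls of $\mathcal V$ with radius $2r_j$ about these points cover $K_j$. Comparing volumes in $\mathcal V$ gives
$$
|O|\ge\big(R/(2r_j)\big)^d(9Q)^{-n}.
$$

Set $X_j=O+U$, and suppose that
$$
b+o+u+\nu=b'+o'+u'+\nu'
$$
are two representations of the form (14). The vector $\xi=u'+\nu'-u-\nu$ has norm at most $r_j/2+6\le r_j$. It lies in $\mathcal V$ because $\xi=(o-o')+(b-b')$. Since $\|b-b'\|\le4r_{j+1}$, we have $o-o'\in K_j$, and hence $o=o'$.

If $j=0$, then $U$ is a single point, because $B_{\mathcal V}(3)$ has diameter $6$. If $j\ge1$, then $\|b-b'\|=\|\xi\|\le r_j$ forces $b=b'$, and then $\|u-u'\|\le6$ forces $u=u'$. This proves the decoding property. It also shows that the sums $o+u$ are distinct, so $|X_j|=|O|\,|U|\ge(R/48)^d(9Q)^{-n}$. ∎
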